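# Resolving nonlinear acyclic multiscale networks through conditional mutual information rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raiola, Nicoletti and Busiello showed that a tree of linearly coupled Gaussian processes with separated timescales is determined by two coarse features of its mutual information rates: whether a rescaled rate vanishes, stays finite or diverges, and whether a conditional rate is exactly zero. We prove that the same kind of data, with adaptively chosen conditioning sets, identifies every network in the class without directed cycles. The result covers fully observed stationary Langevin systems with known timescales and independent additive noises. The couplings must be continuously differentiable, grow at most polynomially together with their gradients, and be bounded in the receiving variable. They may be strongly nonlinear, involve several variables at once, and cancel along parallel paths. For $N$ processes, at most $3N(N-1)/2$ rates are needed, and a single sufficiently large timescale separation suffices. Acyclicity cannot be dropped: we exhibit a feed-forward loop and a directed cycle whose ordinary and conditional rates all agree to leading order.

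---

Signaling and regulatory systems couple degrees of freedom (dofs) that relax at very different speeds. The information that a coupling generates depends on whether it is *direct*, running from a fast dof to a slow one, or a *feedback*, running from slow to fast [1,2]. When whole trajectories are observed, the natural measure of dependence is the mutual information rate [3,4]. For two dofs $u,v$ and a set $C$ of other dofs, its conditional and rescaled versions are

$$
R_{uv|C}=\lim_{T\to\infty}\frac1T\,I\big(x_u[0,T];x_v[0,T]\,\big|\,x_C[0,T]\big),\qquad
\hat R_{uv|C}=\max(\tau_u,\tau_v)\,R_{uv|C}.
\tag{1}
$$

Here $x_u[0,T]$ is a trajectory and $\tau_u$ is its timescale.

Raiola, Nicoletti and Busiello [1] label a pair by $0$, $1$ or $2$ according to whether its unconditioned rescaled rate vanishes, stays finite or diverges as the timescales separate. Their main theorem states that these labels, together with the zeros of the rates conditioned on all remaining dofs, determine any linear Gaussian tree or forest. With loops, they find that different networks can give the same data, and they suggest varying the conditioning sets as a possible remedy. They treat nonlinear couplings numerically, within a Gaussian approximation. Both restrictions matter, since feed-forward loops and diamonds are common in signaling networks [5], and biochemical responses are typically nonlinear.

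In this work, we extend the theorem to all networks without directed cycles and to nonlinear couplings of any strength. We then show that such data cannot identify all networks once directed cycles are admitted.

Two dofs already display the mechanism. Let a sender drive a receiver linearly with strength $a$. Let $r$ be the ratio of the slower timescale to the faster one, and set $q=a^2D_{\rm S}/D_{\rm R}$, where the $D$'s are the diffusion coefficients. Then [1]

$$
\hat R=\tfrac r2\big(\sqrt{1+q/r}-1\big)\quad\text{(direct)},\qquad
\hat R=\tfrac12\big(\sqrt{1+qr}-1\big)\quad\text{(feedback)}.
\tag{2}
$$

By Duncan's theorem [6], $4D_{\rm R}\tau_{\rm R}R$ is the mean-square error made in estimating the receiver's present input from the receiver's past. A fast sender cannot be tracked, so this error is of order one. A slow sender can be tracked, but its motion over the last $\sqrt{\tau_{\rm S}\tau_{\rm R}}$ units of time is still hidden by noise, which leaves an error of order $r^{-1/2}$. This picture does not rely on Gaussian statistics, and our proof makes it rigorous inside a network.

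Consider now $N$ dofs obeying

$$
\tau_i\,dx_i=\big[-x_i+g_i(x)\big]dt+\sqrt{2D_i\tau_i}\,dW_i ,
\tag{3}
$$

with $D_i>0$ and independent Brownian motions $W_i$. We order the timescales as $\tau_1<\dots<\tau_N$ and set $r=\min_i\tau_{i+1}/\tau_i$. The $g_i$ and $D_i$ stay fixed as the timescales vary. For $j\ne i$, there is a link $j\Rightarrow i$ if $\partial_jg_i$ is not identically zero. We then call $j$ a parent of $i$, written $j\in\mathrm{pa}(i)$, and $i$ a child of $j$. Ancestors and descendants are defined by directed paths and exclude the dof itself. We assume the following.

**(A1)** The network has no directed cycle. A reciprocal pair of links counts as a cycle.

**(A2)** Each $g_i$ is continuously differentiable and, for some constants $\Lambda,\nu$,
$$|g_i(x)|\le\Lambda(1+|x_{\mathrm{pa}(i)}|)^\nu,\qquad|\nabla g_i(x)|\le\Lambda(1+|x|)^\nu .$$

**(A3)** The process is stationary, all dofs are observed, and their timescales are known.

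Assumption (A2) includes the linear, cubic and saturating couplings of Ref. [1] at all values of their parameters. It also allows higher-order terms such as $x_jx_k$, and bounded self-regulation.

We extend the labels to conditional rates. The label $\mathcal L_{uv|C}$ is $2$ if $\hat R_{uv|C}\to\infty$ as $r\to\infty$, is $0$ if $\hat R_{uv|C}\to0$, and is $1$ otherwise. A *zero test* asks whether $R_{uv|C}=0$ at finite $r$. A link $u\Rightarrow w$ is a *shortcut* if a longer directed path also leads from $u$ to $w$.

Beyond trees, a link need not keep the label it has in isolation. For example, with $g_1=x_2$, $g_2=0$ and $g_3=x_1-x_2$, the two paths from $2$ to $3$ cancel, and the link $2\Rightarrow3$ has unconditioned label $0$ (see the Supplemental Material, SM). We avoid such interference by inserting the dofs one at a time, from the fastest to the slowest, and always conditioning on those not yet inserted.

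Let $G_v$ be the subnetwork on $\{1,\dots,v\}$, and let $S_v=\{v+1,\dots,N\}$. Suppose that the ancestor relation of $G_{v-1}$ is known. We build two sets, Down and Up, both initially empty. In (i) and (ii), ancestors and descendants refer to $G_{v-1}$.

(i) *Downstream scan.* Visit all $u<v$, ancestors first. If an ancestor of $u$ is in Down, add $u$ to Down. Otherwise, let $C$ consist of $S_v$ and the ancestors of $u$, and add $u$ to Down exactly when $\mathcal L_{uv|C}=2$.

(ii) *Upstream scan.* Visit all $u<v$ outside Down, descendants first. If a descendant of $u$ is in Up, add $u$ to Up. Otherwise, let $C$ consist of all dofs except $v$, the members of Down, $u$ and the descendants of $u$. Add $u$ to Up exactly when $\mathcal L_{uv|C}\ne0$.

We will prove that Down and Up are the descendants and ancestors of $v$ in $G_v$. The ancestor relation of $G_v$ is then that of $G_{v-1}$, together with all pairs of distinct dofs $i\in\mathrm{Up}\cup\{v\}$ and $j\in\mathrm{Down}\cup\{v\}$. After $v=N$, a last step uses the standard way of pruning an acyclic graph whose order is known [7].

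(iii) *Zero tests.* For every $w$ and every ancestor $u$ of $w$, let $C$ consist of the other ancestors of $w$. Draw $u\Rightarrow w$ exactly when $R_{uw\mid C}>0$.

**Theorem.** *Assume (A1)–(A3).*

*(a) The scans read at most $N(N-1)$ labels and return the ancestor relation of the network. In particular, labels alone identify every link that is not a shortcut, with its direction.*

*(b) At most $N(N-1)/2$ zero tests, made at any one value of $r$, then return the entire directed network.*

*(c) Every rate used obeys the bounds in Table I. Consequently, there is an $r_0$, depending only on the $g_i$ and $D_i$, such that no limit is needed when $r\ge r_0$. One may replace "$\mathcal L=2$" in (i) by "$\hat R>r^{1/4}$" and "$\mathcal L\neq0$" in (ii) by "$\hat R>r^{-1/2}$".*

| Step | Link tested | Link absent | Link present |
|---|---|---|---|
| (i) | $v\Rightarrow u$ | $\hat R\le K$ | $\hat R\ge\kappa\sqrt{\tau_v/\tau_u}-K/r$ |
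| (ii) | $u\Rightarrow v$ | $\hat R\le K/r$ | $\kappa-K/r\le\hat R\le K$ |
| (iii) | $u\Rightarrow w$ | $R=0$ | $R\ge\kappa\,\tau_w^{-1}\sqrt{\tau_1/\tau_u}$ |

**Table I.** Bounds on the rates used in the reconstruction. The constants $K,\kappa>0$ depend only on the $g_i$ and $D_i$.

The proof is given in the End Matter and rests on two lemmas proved in the SM. Since forests have no shortcuts, part (a) identifies every forest, within the class of forests, without any zero test. Equation (2) shows that the square root in the first row of Table I cannot be improved. The number of readings is optimal up to a constant factor, because each has at most three outcomes and there are at least $2^{N(N-1)/2}$ acyclic networks.

Two linear examples, solved in the SM, mark the limits of this kind of reconstruction. Both have $D_i=1$ and timescales $(1,r,r^2)$. The first compares

$$
(g_1,g_2,g_3)=(x_3,\;x_1-2x_3,\;0)\qquad\text{and}\qquad(g_1,g_2,g_3)=(x_3,\;x_1,\;-\sqrt8\,x_2).
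\tag{4}
$$

These are a feed-forward loop and a stable directed cycle. Writing $\simeq$ for a ratio that tends to one, both networks satisfy

$$
\hat R_{12}\simeq\hat R_{12|3}\simeq\tfrac14,\qquad
\hat R_{13}\simeq\hat R_{13|2}\simeq\tfrac r2,\qquad
\hat R_{23}\simeq\tfrac{\sqrt r}2,\qquad
\hat R_{23|1}\simeq1 .
\tag{5}
$$

No choice of conditioning sets distinguishes them by labels, by zero tests at large $r$, or even by the leading term of each rate. Thus (A1) can be neither dropped nor, in general, checked from these data. The second example compares

$$
(g_1,g_2,g_3)=(x_2,\;0,\;x_1)\qquad\text{and}\qquad(g_1,g_2,g_3)=(x_2,\;0,\;x_1-2x_2).
\tag{6}
$$

These networks differ by a shortcut, yet all six rescaled rates have the same limits. Labels therefore cannot replace step (iii).

In summary, under (A1)–(A3) the labels of suitably conditioned rates determine which dofs lie upstream of which, and zero tests supply the remaining links. Linearity, a tree structure and generic coupling values are all unnecessary.

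Other approaches reconstruct networks from richer data. Coherence distances recover linear trees [8], and the full spectral matrix identifies broader linear networks under suitable assumptions [9,10]. Directed information [11] and tests that separate past from future [12,13] use the arrow of time, and several of these methods handle cycles. Our data are discrete, and they are unchanged if time is reversed or if each variable is transformed invertibly. They are closest to conditional independence tests on whole trajectories [14]. Such tests alone identify an acyclic graph only up to Markov equivalence, under a faithfulness assumption that excludes cancellations. In the worst case, exponentially many are required [15]. For Eq. (3), the labels remove all three limitations.

Our theorem concerns exact rates. For linear systems they can be computed from the spectral matrix. For nonlinear systems they differ from the Gaussian approximation examined in Ref. [1], and we do not address their estimation from finite records. The threshold $r_0$ is also not uniform over couplings: at fixed $r$, either expression in Eq. (2) takes every positive value as $q$ varies. Finally, we leave open which individual cyclic networks can be identified.

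---

## End Matter

Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line and never depend on the timescales. We write $Cu$ for $C\cup\{u\}$. A set of dofs is *closed* if it contains the parents of all its members.

### Conditioning on the slower dofs isolates the tested pair

For $i\in U$, define the normalized filtering errors

$$
e_i(U)=\frac{\mathbb E\,\mathrm{Var}\big[g_i(x(0))\,\big|\,x_U(-\infty,0]\big]}{4D_i\tau_i},\qquad e(U)=\sum_{i\in U}e_i(U).
$$

The error $e_i(U)$ is nonincreasing in $U$ and vanishes if $\mathrm{pa}(i)\subseteq U$. The moment bound (S1) gives $0\le e_i(U)\le K/\tau_i$.

The first lemma is a multivariate form of the classical relations between information and filtering [6,16,17]. The second is the main estimate.

**Lemma 1.** *The limit in Eq. (1) exists, and*
$$
R_{uv|C}=e(Cu)+e(Cv)-e(C)-e(Cuv).
\tag{7}
$$

**Lemma 2.** *Let $p\Rightarrow c$, with $c\in U$ and $p\notin U$. Suppose that $c$, and every $i\in U$ with $i<p$, have all their parents in $U\cup\{p\}$. Let $m$ be the smallest index among $p$ and its children in $U$. Then*
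$$
e_c(U)\ge\frac{\kappa}{\tau_c}\sqrt{\frac{\tau_m}{\tau_p}} .
\tag{8}
$$
*If $U\cup\{p\}$ is closed, the bound remains true when the variance defining $e_c(U)$ is conditioned on $x_U(-\infty,\infty)$.*

**Screening.** Let $u<v$ and $C=A\cup S_v$, where $A\subseteq\{1,\dots,v-1\}\setminus\{u\}$. Suppose that every member of $A$ has all its parents in $C$. In Eq. (7), the terms with $i\in A$ vanish, and each term with $i\in S_v$ is at most $K/(r\tau_v)$ in absolute value. Hence

$$
\hat R_{uv|C}=\tau_v\big[e_u(Cu)-e_u(Cuv)\big]+\tau_v\big[e_v(Cv)-e_v(Cuv)\big]+\rho,\qquad|\rho|\le K/r .
\tag{9}
$$

The second term lies in $[0,K]$. Any dependence created by conditioning on slow common descendants of $u$ and $v$ is accounted for in Eq. (9), so their position in the network need not be known.

### Labels and zero tests reconstruct every acyclic network

We use induction on $v$ and, within each scan, on the order of the visits. The case $v=1$ is trivial. A dof added without reading a label is correctly classified by transitivity, so we consider only the visits at which a label is read.

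**Downstream scan.** Let $A$ be the set of ancestors of $u$ in $G_{v-1}$. By induction, none of them is a descendant of $v$ in $G_v$. Therefore $u$ is a descendant of $v$ in $G_v$ if and only if $v\Rightarrow u$. Moreover, every member of $A$ has its parents in $C=A\cup S_v$, and $\mathrm{pa}(u)\subseteq Cv$. Equation (9) applies, with $e_u(Cuv)=0$.

If the link is absent, then $e_u(Cu)=0$ as well, and $\hat R_{uv|C}\le K$. If it is present, Lemma 2 applies with $p=v$, $c=u$, $U=Cu$ and $m=u$. It gives
$$\hat R_{uv|C}\ge\kappa\sqrt{\tau_v/\tau_u}-K/r\ge\kappa\sqrt r-K/r .$$
The label is thus $2$ exactly when the link is present, and Down is the set of descendants of $v$ in $G_v$.

**Upstream scan.** By (A1), no member of Down is an ancestor of $v$. The descendants of $u$ in $G_{v-1}$ that lie outside Down have already been visited and rejected. Hence none of the descendants of $u$ in $G_{v-1}$ is an ancestor of $v$ in $G_v$. It follows that $u$ is an ancestor of $v$ in $G_v$ if and only if $u\Rightarrow v$, and also that $\mathrm{pa}(v)\subseteq Cu$.

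Write $C=A\cup S_v$ and take $i\in Au$. A parent of $i$ cannot be $v$ or lie in Down, since $i$ would then lie in Down. Nor can it be $u$ or a descendant of $u$ in $G_{v-1}$, since $i$ would then be such a descendant. Thus $\mathrm{pa}(i)\subseteq C$ for all $i\in Au$, and Eq. (9) reduces to
$$\hat R_{uv|C}=\tau_v\,e_v(Cv)+\rho .$$

If the link is absent, then $e_v(Cv)=0$ and $\hat R_{uv|C}\le K/r$. If it is present, Lemma 2 applies with $p=m=u$, $c=v$ and $U=Cv$. It gives $\kappa-K/r\le\hat R_{uv|C}\le K$. The label is thus nonzero exactly when the link is present, and Up is the set of ancestors of $v$ in $G_v$.

Each pair is tested at most once in each scan. The links that are not shortcuts are exactly the ancestor–descendant pairs with no dof between them in the ancestor relation. This proves (a).

**Zero tests.** Here $Cu$ is the set of all ancestors of $w$, so $Cu$ and $Cuw$ are closed. Lemma 1 and monotonicity give
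$$
0\le R_{uw|C}=e_w(Cw)+\sum_{i\in C}\big[e_i(Cw)-e_i(C)\big]\le e_w(Cw).
$$
If the link is absent, the right-hand side is zero.

Suppose instead that $u\Rightarrow w$. Set $Z'=(x_C[0,T],x_w(0))$ and $Z=(Z',x_u[0,T])$, and let $Y_w$ be the process in Eq. (S4). Because $Cu$ is closed, $Z$ is a function of $x(0)$ and the noises of $Cu$. Hence $W_w$ remains a Brownian motion when $Z$ is revealed at time $0$. Applying Eq. (S3) with $Z$ and with $Z'$, and subtracting, we obtain

$$
\begin{aligned}
I\big(x_u[0,T];x_w[0,T]\,\big|\,x_C[0,T]\big)&\ge I\big(x_u[0,T];Y_w\,\big|\,Z'\big)\\
&=\frac1{4D_w\tau_w}\int_0^T\mathbb E\,\mathrm{Var}\big[g_w(x(t))\,\big|\,x_C[0,T],x_w[0,t]\big]\,dt .
\end{aligned}
$$

Conditioning on all of $x_{Cw}(-\infty,\infty)$ can only lower the integrand. By stationarity and the last part of Lemma 2, with $p=u$, $c=w$ and $U=Cw$,
$$R_{uw|C}\ge\kappa\,\tau_w^{-1}\sqrt{\tau_1/\tau_u}>0 .$$
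This proves (b).

**Finite separation.** The estimates above hold at every $r>1$ and establish Table I. Only finitely many pairs and conditioning sets exist, so the constants can be chosen common to all tests. Choose $r_0$ such that, for $r\ge r_0$,
$$K<r^{1/4}<\kappa\sqrt r-K/r,\qquad K/r<r^{-1/2}<\kappa-K/r .$$
Each threshold then gives the same decision as the corresponding label. This proves (c). ∎

---

## Supplemental Material

### I. Notation and uniform estimates

By (A1) and (A2), Eq. (3) can be solved one dof at a time, parents first, for any continuous driving paths. At each step the drift is locally Lipschitz and of linear growth in the variable being solved for. The solution is therefore global and unique, and it depends continuously on the initial state and the driving paths. In particular, the trajectory of a closed set is a function of its own initial state and its own noises.

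**Moments.** A stationary solution satisfies
$$
x_i(0)=z_i+\int_{-\infty}^0e^{t/\tau_i}\,g_i(x(t))\,\frac{dt}{\tau_i},\qquad z_i\sim\mathcal N(0,D_i).
$$
Minkowski's inequality gives $\|x_i\|_n\le\|z_i\|_n+\|g_i\|_n$ for every $L^n$ norm with $1\le n<\infty$. We apply (A2) inductively, parents first, and then integrate Eq. (3) over $[0,t]$. This yields

$$
\|x_i\|_n+\|g_i\|_n\le K_n,\qquad\|x_i(t)-x_i(0)\|_4\le K\sqrt{t/\tau_i}\quad(0\le t\le2\tau_i).
\tag{S1}
$$

The same argument bounds the moments of the solution started at $0$, uniformly in time. A stationary solution therefore exists by the Krylov–Bogoliubov theorem. We take it to be defined for all real times.

**Boxes.** Every product $J$ of nonempty bounded open intervals $J_i$ satisfies

$$
\mathbb P\big(x(0)\in J\big)\ge\theta>0,
\tag{S2}
$$

with $\theta$ independent of the timescales. To see this, list the dofs with parents first. Let $E$ be the event that all dofs listed before $i$ lie in their intervals at time $0$, and suppose that $\mathbb P(E)\ge\theta'$. By (S1), there is a constant $L$ such that
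$$
\Xi=x_i(-\tau_i)^2+\int_{-\tau_i}^0\Lambda^2\big(1+|x_{\mathrm{pa}(i)}(t)|\big)^{2\nu}\frac{dt}{\tau_i}
$$
exceeds $L$ with probability at most $\theta'/2$.

Condition on $x(-\tau_i)$ and on the noise increments of the earlier dofs over $[-\tau_i,0]$. This fixes both $E$ and $\Xi$. If $\Xi\le L$, Girsanov's theorem removes $g_i$ from the equation for $x_i$ on $[-\tau_i,0]$, by means of a density whose second moment is at most $e^{L/(2D_i)}$. Under the new measure, $x_i(0)$ is Gaussian with variance $D_i(1-e^{-2})$ and with mean at most $\sqrt L$ in absolute value. It therefore lies in $J_i$ with probability at least $\kappa$.

By the Cauchy–Schwarz inequality, the original conditional probability is at least $\kappa^2e^{-L/(2D_i)}$. Multiplying by $\theta'/2$ completes the induction.

**Relative entropy of a shifted Brownian motion.** We use the following classical result. Let $W$ be a vector Brownian motion on $[0,T]$ in some filtration, and let $Z$ be measurable at time $0$. Let $b$ be progressively measurable with $\mathbb E\int_0^T|b|^2dt<\infty$, and set $Y(t)=W(t)+\int_0^tb\,ds$. Then

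$$
\mathrm{KL}\big(P_{Z,Y}\,\big\|\,P_Z\otimes\mathbb W\big)=\frac12\int_0^T\mathbb E\,\Big|\mathbb E\big[b(t)\,\big|\,Z,Y[0,t]\big]\Big|^2dt\le\frac12\,\mathbb E\int_0^T|b|^2dt,
\tag{S3}
$$

where $\mathbb W$ is Wiener measure. This is the innovation theorem combined with the likelihood-ratio formula for processes of diffusion type [18], applied conditionally on $Z$.

**Proof of Lemma 1.** Define

$$
Y_i(t)=W_i(t)-W_i(0)+\int_0^t\frac{g_i(x(s))}{\sqrt{2D_i\tau_i}}\,ds .
\tag{S4}
$$

Since $\tau_i\,dx_i=-x_i\,dt+\sqrt{2D_i\tau_i}\,dY_i$, the trajectory $x_i[0,t]$ and the pair $(x_i(0),Y_i[0,t])$ determine each other. Let $H_T(U)$ be the relative entropy of the law of $(x_U(0),Y_U[0,T])$ with respect to a product of standard Gaussian and Wiener measures. The chain rule and (S3) give

$$
H_T(U)=H_0(U)+\sum_{i\in U}\frac1{4D_i\tau_i}\int_0^T\mathbb E\Big[\mathbb E\big[g_i(x(t))\,\big|\,x_U[0,t]\big]^2\Big]dt .
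$$

The term $H_0(U)$ is finite. Indeed, apply (S3) on $[-1,0]$ with $Z=x(-1)$. By data processing, the conditional law of $x(0)$ has finite mean relative entropy with respect to the transition kernel of the uncoupled system. That kernel has a uniformly bounded density, and $\mathbb E|x(0)|^2<\infty$. The mean relative entropy with respect to a standard Gaussian is therefore finite too, and convexity gives the claim.

By stationarity and martingale convergence, the integrand above tends to $\mathbb E g_i^2-4D_i\tau_i\,e_i(U)$. Thus
$$
\lim_{T\to\infty}\frac{H_T(U)}T=\sum_{i\in U}\frac{\mathbb Eg_i^2}{4D_i\tau_i}-e(U).
$$
Because the reference measure is a product over dofs, the conditional mutual information in Eq. (1) equals $H_T(Cuv)+H_T(C)-H_T(Cu)-H_T(Cv)$. The terms $\mathbb Eg_i^2$ cancel in this combination, which leaves Eq. (7). ∎

### II. A single link inside a network

We now prove Lemma 2. We freeze the sender over a short window, as in the theory of averaging [19], and compare the frozen and true laws through Pinsker's inequality, as is usual for lower bounds in estimation [20].

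**Freezing the sender.** Put $\delta=\epsilon\sqrt{\tau_m\tau_p}$, where $\epsilon\in(0,1]$ will be fixed below. Since $m\le p$, we have $\delta\le\epsilon\tau_p$. For $t\in[-\delta,\delta]$ and $i\in U\cup\{p\}$, define

$$
\tilde g_i(t)=\begin{cases}0,&i\ge p,\\ g_i(x(t))\ \text{with }x_p(t)\text{ replaced by }x_p(-\delta),&i<p.\end{cases}
$$

Set $b_i=(g_i-\tilde g_i)/\sqrt{2D_i\tau_i}$ and $\tilde Y_i(t)=W_i(t)-W_i(-\delta)+\int_{-\delta}^tb_i\,ds$. On the window, the true process satisfies

$$
\tau_i\,dx_i=(-x_i+\tilde g_i)\,dt+\sqrt{2D_i\tau_i}\,d\tilde Y_i .
\tag{S5}
$$

By the hypothesis on parents, Eq. (S5) expresses $x_U[-\delta,\delta]$ as a function of $x(-\delta)$ and $\tilde Y_U$ alone. It expresses $x_p[-\delta,\delta]$ as a function of $x_p(-\delta)$ and $\tilde Y_p$ alone.

Let $Z$ consist of $x(-\infty,-\delta]$ and all noise increments after time $\delta$. The noises on the window remain Brownian when $Z$ is revealed at time $-\delta$. Let $P$ be the law of $(Z,\tilde Y)$, and let $Q=P_Z\otimes\mathbb W$. Under both laws, we define the trajectories of $U\cup\{p\}$ on the window by Eq. (S5).

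**Cost of freezing.** By (S3), $\mathrm{KL}(P\|Q)\le\frac12\sum_i\mathbb E\int_{-\delta}^\delta b_i^2\,dt$. A term with $i\ge p$ is at most $K\delta/\tau_i\le K\epsilon$.

A term with $i<p$ vanishes unless $p\Rightarrow i$, in which case $i\ge m$. The mean value theorem, (A2), the Cauchy–Schwarz inequality and (S1) give $\mathbb E(g_i-\tilde g_i)^2\le K\delta/\tau_p$. Such a term is therefore at most $K\delta^2/(\tau_p\tau_m)=K\epsilon^2$. Pinsker's inequality now yields

$$
\sup_B|P(B)-Q(B)|\le K\sqrt\epsilon .
\tag{S6}
$$

Since $\partial_pg_c$ is continuous and not identically zero, there is an open box $J$, in the coordinates $U\cup\{p\}$, on which it has constant sign and $|\partial_pg_c|\ge\lambda>0$. Let $\theta$ be the constant in (S2) for this box. We fix $\epsilon$ so that the bound in (S6) is at most $\theta/4$. None of these choices depends on the timescales.

**Remaining uncertainty.** Let $\mathcal G=\sigma(Z,\tilde Y_U,x_p(\delta))$. Under $Q$, given $Z$, the sender is an Ornstein–Uhlenbeck process independent of $\tilde Y_U$. Given $\mathcal G$, the value $x_p(0)$ is the midpoint of an Ornstein–Uhlenbeck bridge. It is Gaussian with variance
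$$
s^2=D_p\tanh(\delta/\tau_p)\ge\frac{D_p\,\delta}{2\tau_p}.
$$
All other arguments of $g_c(x(0))$ are $\mathcal G$-measurable.

Let $\hat g$ be a version of $\mathbb E_P[g_c(x(0))\,|\,\mathcal G]$. Put $\eta=\theta\lambda s/4$ and
$$
B=\big\{x_{U\cup\{p\}}(0)\in J,\ |g_c(x(0))-\hat g|\le\eta\big\}.
$$
Given $\mathcal G$, this event confines $x_p(0)$ to an interval of length at most $2\eta/\lambda$. Hence $Q(B)\le2\eta/(\lambda s\sqrt{2\pi})\le\theta/4$, and (S6) gives $P(B)\le\theta/2$.

The box has $P$-probability at least $\theta$. The estimation error therefore exceeds $\eta$ with $P$-probability at least $\theta/2$, so that
$$
\mathbb E\,\mathrm{Var}\big[g_c(x(0))\,\big|\,\mathcal G\big]\ge\tfrac12\theta\eta^2\ge\kappa\,\frac\delta{\tau_p}=\kappa\epsilon\sqrt{\frac{\tau_m}{\tau_p}} .
$$

The past $x_U(-\infty,0]$ is $\mathcal G$-measurable, so Eq. (8) follows. If $U\cup\{p\}$ is closed, its evolution after time $\delta$ is determined by its state at $\delta$ and the later noise increments. The whole of $x_U(-\infty,\infty)$ is then $\mathcal G$-measurable, which proves the last claim. ∎

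### III. Three-node networks with the same labels

Take $g_i=\sum_ja_{ij}x_j$, $D_i=1$ and $(\tau_1,\tau_2,\tau_3)=(1,r,r^2)$. For a stable linear system, each rate equals $-\frac1{4\pi}\int\log(1-\phi)\,d\omega$, where $\phi$ is the ordinary or partial coherence [1,3,21]. Define
$$
M_{ij}=\delta_{ij}-a_{ij},\qquad\Gamma_{ij}=\sum_l\frac{M_{li}M_{lj}}{\tau_l},\qquad\Omega_i=\sqrt{\Gamma_{ii}/\tau_i}.
$$
Twice the inverse spectral matrix has entries $\Gamma_{ij}+\mathrm i\omega(a_{ij}-a_{ji})+\omega^2\tau_i\delta_{ij}$. With $k$ denoting the third dof, it follows that
$$
\phi_{ij|k}=\frac{\Gamma_{ij}^2+(a_{ij}-a_{ji})^2\omega^2}{\tau_i\tau_j(\omega^2+\Omega_i^2)(\omega^2+\Omega_j^2)} .
$$

For $z,z'$ with positive real parts, symmetric integration gives

$$
\int\log\frac{|\mathrm i\omega+z|^2}{|\mathrm i\omega+z'|^2}\,d\omega=2\pi\,\mathrm{Re}(z-z').
\tag{S7}
$$

Factoring the numerator of $1-\phi_{ij|k}$ and applying (S7), we obtain

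$$
\begin{aligned}
R_{ij|k}&=\tfrac12\Big[\Omega_i+\Omega_j-\sqrt{(\Omega_i+\Omega_j)^2-\Delta_{ij}}\Big],\\
\Delta_{ij}&=\frac{(a_{ij}-a_{ji})^2}{\tau_i\tau_j}+2\Omega_i\Omega_j\Bigg(1-\sqrt{1-\frac{\Gamma_{ij}^2}{\Gamma_{ii}\Gamma_{jj}}}\Bigg).
\end{aligned}
\tag{S8}
$$

In every case below, $\Delta_{ij}/(\Omega_i+\Omega_j)^2\to0$. The leading term of $R_{ij|k}$ is then $\Delta_{ij}/[4(\Omega_i+\Omega_j)]$. Only one unconditioned rate has to be computed, because the chain rule gives

$$
R_{12}-R_{12|3}=R_{13}-R_{13|2}=R_{23}-R_{23|1}.
\tag{S9}
$$

**A feed-forward loop and a directed cycle.** Let $g_1=x_3$, $g_2=x_1+\alpha x_3$ and $g_3=\gamma x_2$. The networks in Eq. (4) have $(\alpha,\gamma)=(-2,0)$ and $(0,-\sqrt8)$.

The cycle has characteristic polynomial proportional to $(1+z)(1+rz)(1+r^2z)+\sqrt8$. It is stable by the Routh–Hurwitz criterion, since $(1+r+r^2)^2\ge9r^2>(1+\sqrt8)r^2$.

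For both networks,
$$
\begin{gathered}
\Gamma_{11}=1+\frac1r,\qquad\Gamma_{22}=\frac1r+\frac{\gamma^2}{r^2},\qquad\Gamma_{33}=1+\frac{\alpha^2}r+\frac1{r^2},\\
\Gamma_{12}=-\frac1r,\qquad\Gamma_{13}=-1+\frac\alpha r,\qquad\Gamma_{23}=-\frac\alpha r-\frac\gamma{r^2}.
\end{gathered}
$$
Thus $\Omega_1\simeq1$ and $\Omega_2\simeq\Omega_3\simeq1/r$, while
$$
\Delta_{12}\simeq\frac1r,\qquad\Delta_{13}\simeq\frac2r,\qquad\Delta_{23}\simeq\frac{(\alpha-\gamma)^2+\alpha^2}{r^3}=\frac8{r^3}.
$$
Equation (S8) gives $R_{12|3}\simeq1/(4r)$, $R_{13|2}\simeq1/(2r)$ and $R_{23|1}\simeq r^{-2}$.

To find $R_{23}$, we eliminate $x_1$ in Fourier space. Then $x_2$ receives $x_3$ with gain $h=\alpha+(1+\mathrm i\omega)^{-1}$, together with an independent noise of spectrum $2n$, where $n=r+(1+\omega^2)^{-1}$. The resulting two-variable system gives
$$
\frac1{1-\phi_{23}}=\Big[1+\frac{|h|^2r^2}{n(1+\omega^2r^4)}\Big]\Big[1+\frac{\gamma^2n}{r^2(1+\omega^2r^2)}\Big]\Big|1-\frac{\gamma h}{(1+\mathrm i\omega r)(1+\mathrm i\omega r^2)}\Big|^{-2}.
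$$

The last factor equals one for the feed-forward loop. For the cycle, it is the squared modulus of a ratio of two stable monic cubics with the same sum of roots, so its logarithm integrates to zero by (S7). The logarithm of the middle factor integrates to $O(r^{-2})$.

In the first factor, set $\omega=r^{-3/2}y$. The fraction is at most $9/y^2$ and converges to $(1+\alpha)^2/y^2=1/y^2$. By dominated convergence,
$$
R_{23}\simeq\frac{r^{-3/2}}{4\pi}\int\log(1+y^{-2})\,dy=\tfrac12r^{-3/2}.
$$
Equation (S9) now gives $R_{12}\simeq R_{12|3}$ and $R_{13}\simeq R_{13|2}$. Rescaling proves Eq. (5).

**A chain with and without a shortcut.** Let $g_1=x_2$, $g_2=0$ and $g_3=x_1+\alpha x_2$. Now
$$
\begin{gathered}
\Gamma_{11}=1+r^{-2},\qquad\Gamma_{22}=1+r^{-1}+\alpha^2r^{-2},\qquad\Gamma_{33}=r^{-2},\\
\Gamma_{12}=-1+\alpha r^{-2},\qquad\Gamma_{13}=-r^{-2},\qquad\Gamma_{23}=-\alpha r^{-2}.
\end{gathered}
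$$
Hence $(\Omega_1,\Omega_2,\Omega_3)\simeq(1,r^{-1/2},r^{-2})$, with $\Delta_{12}\simeq2r^{-1/2}$, $\Delta_{13}\simeq r^{-2}$ and $\Delta_{23}=O(r^{-3})$. Equation (S8) gives
$$\hat R_{12|3}\to\infty,\qquad\hat R_{13|2}\to\tfrac14,\qquad\hat R_{23|1}\to0 .$$

With the same gain $h$ as above,
$$
\frac1{1-\phi_{23}}=1+\frac{|h|^2\,r}{(1+\omega^2r^2)\,[r^2+(1+\omega^2)^{-1}]}.
$$
Setting $\omega=y/r$, using dominated convergence and then applying (S9), we find
$$
\hat R_{23}\to\frac{(1+\alpha)^2}4,\qquad\hat R_{13}\to\frac{1+(1+\alpha)^2}4,\qquad\hat R_{12}\to\infty .
$$
All six limits coincide for $\alpha=0$ and $\alpha=-2$, which are the networks in Eq. (6). For $\alpha=-1$, the link $2\Rightarrow3$ is present although $\hat R_{23}\to0$, which is the cancellation quoted in the main text.
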